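# On the Latency and Worst-Case Efficiency of Electricity Market Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper determines how efficient a fast electricity market can be when demand never settles. We consider a linearized swing network, price-taking and forward-looking generators with strongly convex intertemporal costs, and a planner who minimizes generation cost plus a quadratic frequency cost. A market has *latency* $\Delta$ if its nodal price for time $t$ depends on injections and demand only up to time $t+\Delta$. We compute exactly the largest ratio of optimal cost to equilibrium cost that a deterministic market of this kind can guarantee. When all buses have the same lower bound $\kappa\ge0$ on the product of cost curvature and damping, this ratio is

$$1-\big(\sqrt{1+\kappa}-\sqrt\kappa\big)^2\,\big\|e^{A\Delta}\big\|^2 ,$$

where $\|e^{A\Delta}\|^2$ is the largest fraction of the swing energy that survives for $\Delta$ seconds. A Riccati equation gives the value for unequal bounds. A linear filter of measured frequencies attains the value, and no nonlinear rule does better, even if it knows the costs. For $\kappa=0$, no instantaneous price has any guarantee. For $\kappa>0$, a multiple of the local frequency is an optimal instantaneous price on every network.

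**Index Terms**—market dynamics, frequency control, shadow prices, price of anarchy, Nehari problem.

## I. Introduction

The case for fast electricity markets rests on variability. Net demand moves within a dispatch interval, and prices that moved with it could recruit resources that a five-minute market leaves idle. Such prices act on the timescale of the electromechanical swings, so the market and the grid must be analyzed together.

Frequency-dependent prices go back to Schweppe et al. [1], and the stability of the coupled system to Alvarado et al. [2]. Later designs derive prices from primal-dual algorithms [3], [4]. You et al. [5] unify these designs through a notion of alignment. Their price contains the negative local frequency and is interpreted as a transient shadow price. Liu and Dvorkin [6] recently recovered a similar price from frequency measurements on a single bus. The main guarantees in [2]–[6] describe the limit reached under constant demand. They leave open how much is lost while demand keeps moving, and whether another price would lose less.

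The difficulty is one of timing. An injection changes the frequency for many seconds afterwards, so its marginal cost depends on later events. Dynamics-aware dispatch [7] obtains prices by optimizing over a demand forecast with known costs. Tsitsiklis and Xu [8] restore efficiency in a model with one-step fluctuation costs by adding a retroactive charge on the previous period's demand. We ask what can be guaranteed when the operator has no forecast and each price must be final within $\Delta$ seconds.

The closest quantitative results come from online optimization. Goel et al. [9] find the optimal competitive ratio for strongly convex costs with quadratic switching costs, and Shi et al. [10] treat longer memory. Sabag et al. [11] reduce competitive control with known quadratic costs to a Nehari problem. These works concern a single online decision maker. In a market, private costs couple different times, and participants may know things that the operator does not.

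*Contributions of this work:* All results assume a linear grid model, price-taking generators and deterministic pricing rules.

We first find the optimal worst-case efficiency for every stable linear grid model and every latency (Theorem 1). The guarantee covers arbitrary random demand and all costs with a given curvature bound, including costs that encode storage, ramping and turbine dynamics. For the swing equations, the optimum has a closed form in terms of the decay of swing energy (Theorem 2).

We then construct a finite-window frequency price that attains the optimum (Theorem 3). At zero latency and with a common positive curvature-damping bound, the optimal price is the frequency term of [5] with a specific gain below one half. No centralized real-time dispatcher has a better guarantee (Theorem 4).

Finally, suppose that no curvature bound is known and that there are at least two buses. Then every positive latency gives the market a positive guarantee, whereas no dispatcher with finite lookahead has one (Theorem 5). The market gains because it can use the foresight of its participants.

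The achievability proof combines a smoothness argument in the sense of Roughgarden [12] with Nehari's theorem, whose use in competitive control is due to [11]. With no curvature bound, the governing constant is a version of the angle between past and future from prediction theory [13].

Section II sets up the model. Section III derives the efficiency limit, and Section IV designs markets that attain it. Section V evaluates the limit numerically, and Section VI concludes.

*Notation:* Signals are real, square integrable and extended by zero to $\mathbb R$. Their inner product and norm are $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$, and include an expectation when the signals are random. For $c\in\mathbb R^n_{\ge0}$, let $\|h\|_c^2:=\sum_jc_j\|h_j\|^2$. Vectors have Euclidean norm $|\cdot|$, and matrices have spectral norm $\|\cdot\|$. A time-invariant operator $G$ is identified with its transfer matrix, and $G^*$ is its adjoint. A transfer matrix is *stable* if it is real rational and proper, with all poles in the open left half-plane.

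## II. Problem Formulation and Setup

### A. Planner's Problem

Consider a connected network of $n$ buses with one aggregate generator at each bus. All variables are deviations from a schedule. Let $q$ be generation, $d$ demand and $x:=q-d$ the mismatch. As in [5], the angles $\theta$ and frequencies $\omega$ obey

$$\dot\theta=\omega,\qquad M\dot\omega=x-D\omega-L\theta, \tag{1}$$

starting from rest. The inertia $M$ and damping $D$ are positive diagonal matrices, and $L$ is the weighted Laplacian. Let $G$ be the stable map from $x$ to $y:=D^{1/2}\omega$.

An *instance* consists of a horizon $T<\infty$, a demand $d\in\mathcal H^n$ and cost functionals $J_j:\mathcal H\to[0,\infty]$. Here $\mathcal H$ is the space of square-integrable signals on $[0,T]$, possibly random. Fix curvature bounds $c_j\ge0$.

**Assumption 1.** Each $J_j$ is proper and lower semicontinuous. Moreover, $J_j-\frac{c_j'}2\|\cdot\|^2$ is convex for some $c_j'>0$ with $c_j'\ge c_j$.

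Thus $c_j=0$ means that the operator knows no lower bound on the curvature. Costs may vary over time and may couple different times. Infinite values encode capacity, ramp and state-of-charge limits, linear turbine dynamics, and the requirement that $q_j$ be adapted to the information of generator $j$.

Write $J(q):=\sum_jJ_j(q_j)$. We integrate the planner's objective of [5] over time.

**Planner's problem**

$$\min_{q\in\mathcal H^n}\ \ \mathcal C(q):=J(q)+\tfrac12\|G(q-d)\|^2 . \tag{2}$$

The last term is the expected value of $\frac12\int_0^\infty\omega^TD\omega\,dt$. A different weight on it amounts to rescaling $J$. Balance and line constraints are added in Section IV-C.

### B. Real-Time Interactive Structure

Generators choose their injections, and the market sets nodal prices.

**Definition 1.** A *market with latency* $\Delta\ge0$ is a deterministic map from paths $(q,d)$ to square-integrable price paths $\pi$. For every $t$, the restriction of $\pi$ to $[0,t]$ may depend on $(q,d)$ only through their restrictions to $[0,t+\Delta]$. The map may be nonlinear and time varying, and it may depend on $T$ and $J$.

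The quantity bidding market of [5] has zero latency. Positive latency arises if prices are fixed shortly after delivery, or if quantities and demand are known shortly before it. Markets that also receive forecasts or advisory bids for times beyond $t+\Delta$ are outside the definition.

### C. Rational Bidding of Individual Generators

**Definition 2.** A profile $q$ is an *equilibrium* if, at the prices $\pi$ that it induces,

$$q_j\in\arg\max_{p\in\mathcal H}\ \langle\pi_j,p\rangle-J_j(p),\qquad j=1,\dots,n. \tag{3}$$

A market *guarantees efficiency* $\gamma\in[0,1]$ if every instance satisfying Assumption 1 has an equilibrium, and every equilibrium satisfies $\gamma\,\mathcal C(q)\le\mathcal C(q')$ for all $q'$. The supremum of the efficiencies guaranteed by markets with latency $\Delta$ is $\gamma^\star(\Delta)$.

The planner and the generators have the same information, since it is encoded in $J$. In a deterministic instance, both know the future demand.

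We will also compare markets with centralized control on deterministic instances. A *dispatcher with lookahead* $\Delta$ is a deterministic map from instances to $q$ such that $q$ on $[0,t]$ depends on $d$ only through $[0,t+\Delta]$. It knows all costs. It guarantees $\gamma$ if its output always satisfies $\gamma\,\mathcal C(q)\le\mathcal C(q')$ for all $q'$.

## III. Efficiency Limit of Market Dynamics

### A. General Linear Grids

In this subsection, $G$ may be any stable transfer matrix with $n$ inputs. It may therefore include governors, existing secondary control and other quadratic performance outputs.

The price $-G^*Gx$ turns (3) into the optimality condition of (2). However, it depends on the entire future of $x$. The following lemma identifies the right measure of approximation to this price (proof in Appendix A). Define

$$\|h\|_+^2:=\|Gh\|^2+\|h\|_c^2 .$$

**Lemma 1.** *Let $K$ be a bounded linear operator and $\sigma\in[0,1]$. Suppose that*

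$$|\langle(G^*G-K)x,h\rangle|\le\sigma\,\|Gx\|\,\|h\|_+\quad\text{for all }x,h. \tag{4}$$

*Then, under the price $\pi=-Kx$, every instance has a unique equilibrium $q$. With $\gamma=1-\sigma^2$, it satisfies*

$$J(q)+\tfrac\gamma2\|Gx\|^2\le\mathcal C(q')\quad\text{for all }q'. \tag{5}$$

Since $J\ge0$, inequality (5) implies efficiency $\gamma$. It is in fact stronger, because only the frequency cost is multiplied by $\gamma$.

Let $\sigma(\Delta)\in[0,1]$ be the smallest constant such that

$$|\langle Gu,Gh\rangle|\le\sigma(\Delta)\,\|Gu\|\,\|h\|_+ \tag{6}$$

whenever $h$ vanishes after time $0$ and $u$ vanishes before time $\Delta$. It measures how well an earlier action can offset a later disturbance across a gap of length $\Delta$. This constant determines the limit exactly (proof in Appendix B).

**Theorem 1.** *For every stable $G$, every $c\ge0$ and every $\Delta\ge0$,*

$$\gamma^\star(\Delta)=1-\sigma(\Delta)^2 .$$

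*The value is attained by a linear time-invariant price $\pi=-Kx$ that satisfies (4) and depends only on $G$, $c$ and $\Delta$. No dispatcher with lookahead $\Delta$ guarantees more than $\gamma^\star(\Delta)$.*

The hard instances are simple. Generators have quadratic costs and lose their headroom at a time $t_0$, and demand changes only after $t_0+\Delta$.

**Remark 1.** The impossibility proof uses the information restriction at a single, sufficiently large time $t_0$. Consider a market that clears in consecutive batches and fixes the prices of each batch from data up to its end. Taking $t_0$ at a batch boundary shows that it guarantees at most $\gamma^\star(0)$, however long the batches are.

### B. Swing Networks

We now return to (1). Choose $S\in\mathbb R^{n\times(n-1)}$ with $SS^T=M^{-1/2}LM^{-1/2}$, and let $R:=M^{-1}D$. In the coordinates $\xi=(\phi,\nu):=(S^TM^{1/2}\theta,\ M^{1/2}\omega)$, the swing energy is $\frac12|\xi|^2$, and

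$$\dot\xi=A\xi+ED^{-1/2}x,\quad y=E^T\xi,\qquad A:=\begin{bmatrix}0&S^T\\-S&-R\end{bmatrix},\quad E:=\begin{bmatrix}0\\R^{1/2}\end{bmatrix}.$$

Since $S$ has full column rank, this realization is controllable and observable. Also $A+A^T=-2EE^T$. Hence $A$ is Hurwitz, and $\|e^{A\Delta}\|<1$ for every $\Delta>0$.

Let $\Lambda:=\operatorname{diag}(c_jD_j)$. If $\Lambda\succ0$, let $P$ be the unique positive semidefinite solution of

$$A^TP+PA+PE\Lambda^{-1}E^TP=EE^T. \tag{7}$$

Otherwise, let $P$ be the limit of the solutions for $\Lambda+\epsilon I$ as $\epsilon\downarrow0$. The efficiency limit then takes the following form (proof in Appendix C).

**Theorem 2.** *For the swing network (1),*

$$\gamma^\star(\Delta)=1-\big\|e^{A\Delta}(I+2P)^{-1/2}\big\|^2 .$$

*If $c_jD_j=\kappa\ge0$ for all $j$, then*

$$\gamma^\star(\Delta)=1-\beta^2\,\|e^{A\Delta}\|^2,\qquad\beta:=\sqrt{1+\kappa}-\sqrt\kappa. \tag{8}$$

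The loss in (8) is the product of an economic factor and a physical factor. For $\kappa=0$, *the best efficiency that any market can guarantee equals the fraction of its swing energy that the grid is sure to dissipate within the latency*. In particular, $\gamma^\star(0)=0$. A market can thus be asymptotically optimal for every constant demand and still have no guarantee under variable demand.

**Corollary 1.** *Let $c_jD_j=\kappa$ for all $j$. If $n=1$, then $\gamma^\star(\Delta)=1-\beta^2e^{-2D\Delta/M}$. If $n\ge2$, then as $\Delta\downarrow0$,*

$$\gamma^\star(\Delta)-\gamma^\star(0)=\tfrac16\beta^2\mu\,\Delta^3+O(\Delta^4),$$

*where $\mu$ is the smallest positive eigenvalue of $D^{1/2}M^{-1}LM^{-1}D^{1/2}$.*

A very short delay is therefore almost useless on a network, because energy stored in the lines must become kinetic before it can be dissipated. The cubic decay of $\|e^{A\Delta}\|$ is an instance of the hypocoercivity law in [14]. A direct derivation is included in Appendix C.

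## IV. Optimal Market Dynamics

### A. Pricing with Latency

On a swing network, an optimal market needs only frequency measurements (proof in Appendix D).

**Theorem 3.** *For the swing network (1), every $c\ge0$ and every $\Delta\ge0$, there is a stable transfer matrix $\Psi$ such that the price*

$$D^{1/2}\pi(t)=-\int_0^\Delta E^Te^{A^T\tau}E\,y(t+\tau)\,d\tau+(\Psi y)(t+\Delta) \tag{9}$$

*satisfies (4) with $\sigma=\sigma(\Delta)$. It therefore guarantees $\gamma^\star(\Delta)$.*

The integral is the part of the ideal price $-G^*Gx$ that has been realized by time $t+\Delta$. The filter $\Psi$ hedges the remainder. It is computed from (7) and one finite-dimensional Nehari problem.

**Single-bus example.** Let $n=1$, $a:=D/M$ and $\kappa:=cD$. The construction gives

$$\pi(t)=-\int_0^\Delta ae^{-a\tau}\omega(t+\tau)\,d\tau-\beta\sqrt\kappa\,e^{-a\Delta}\,\omega(t+\Delta).$$

Energy is priced at an exponentially weighted sum of the frequency deviations that follow its delivery.

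### B. Pricing in Real Time

At zero latency, a local price suffices when the bounds $c_jD_j$ are equal (proof in Appendix E).

**Theorem 4.** *For the swing network (1), let $\kappa:=\min_jc_jD_j>0$ and*

$$\gamma_0:=\frac{2}{1+\sqrt{1+1/\kappa}} .$$

*The price*

$$\pi_j(t)=-\tfrac12\gamma_0\,\omega_j(t) \tag{10}$$

*satisfies (4) with $\sigma^2=1-\gamma_0$. It guarantees efficiency $\gamma_0$ for every topology, inertia and set of line susceptances. If $c_jD_j=\kappa$ for all $j$, then no market with zero latency and no dispatcher with zero lookahead guarantees more.*

Suppose that costs are separable in time, $J_j(q_j)=\int_0^Tf_j(t,q_j(t))\,dt$. The equilibrium under (10) is then the instantaneous best response to the local frequency. It needs no communication and no foresight, and yet it is compared with a planner who knows the future. The ratio $1/\gamma_0$ has the same form as the optimal ratio $\frac12(1+\sqrt{1+4/m})$ for $m$-strongly convex costs in [9]. Here it is attained by a decentralized rule on an arbitrary oscillatory network.

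The factor one half has a simple origin. After normalizing $D=I$, the swing equations give $G^*G=\frac12(G+G^*)$. The ideal price is thus the average of $-\omega$ and an anticausal counterpart. The rule (10) is the observable half, shrunk to allow for the missing half.

### C. Operational Constraints and Imperfect Bidding

The planner in [5] also requires $\mathbf 1^Tx=0$ and $H^Tx\le F$, where $H^T$ is the stacked shift matrix and $F$ contains the line limits. We price these constraints as in that paper:

$$\pi=-Kx+\lambda\mathbf 1-H\eta,\qquad\tau^\lambda\dot\lambda=-\mathbf 1^Tx,\qquad\tau^\eta\dot\eta=[H^Tx-F]^+_\eta . \tag{11}$$

The time constants are positive, $\lambda$ and $\eta$ start from zero, and the projection keeps $\eta\ge0$. The next two results are proved in Appendix F.

**Proposition 1.** *Let $K$ satisfy (4) and let $\gamma=1-\sigma^2$. Under (11), every instance has a unique equilibrium $q$, and*

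$$\gamma\,\mathcal C(q)+\tfrac12\mathbb E\big[\tau^\lambda\lambda(T)^2+\tau^\eta|\eta(T)|^2\big]\le\mathcal C(q')$$

*for every $q'$ that meets both constraints throughout $[0,T]$. The same holds if $\lambda$ and the balance constraint are both removed. In that case, if $F>0$, no market with latency $\Delta$ guarantees more than $\gamma^\star(\Delta)$ against the schedules that meet the line limits.*

The market meets the constraints in a cumulative sense only. Indeed, $\int_0^T\mathbf 1^Tx\,dt=-\tau^\lambda\lambda(T)$ and $\int_0^T(H^Tx-F)\,dt\le\tau^\eta\eta(T)$, and both right-hand sides are small when the time constants are small. We do not claim optimality against the balanced benchmark.

With the frequency term (10), the market (11) is the quantity bidding market of [5] in rescaled monetary units. It therefore retains the convergence guarantee of that paper for constant demand.

The guarantee also degrades gradually when generators do not best-respond exactly.

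**Proposition 2.** *Let all $c_j>0$ and $\pi=-Kx$. Suppose that $K$ satisfies (4) with $c/2$ in place of $c$, and let $\gamma=1-\sigma^2$.*

1. *If each $q_j$ is a best response to a mistaken price $\pi_j+r_j$, then $\gamma\,\mathcal C(q)\le\mathcal C(q')+\sum_j\|r_j\|^2/c_j$ for all $q'$.*
2. *Let costs be separable in time, with $f_j(t,\cdot)$ differentiable and $c_j$-strongly convex. Suppose that generators follow the gradient play $\tau_j\dot q_j=\pi_j-\partial_qf_j(t,q_j)$ with $\tau_j>0$. Then $\gamma\,\mathcal C(q)\le\mathcal C(q')+\sum_j\tau_j^2\|\dot q_j'\|^2/c_j$ for every absolutely continuous $q'$ with $q'(0)=q(0)$.*

### D. Markets versus Rolling-Horizon Dispatch

Latency and lookahead give the operator the same view of demand, but they can lead to very different guarantees (proof in Appendix G).

**Theorem 5.** *For the swing network (1) with $n\ge2$ and $c=0$, no dispatcher with finite lookahead guarantees a positive efficiency. In contrast, the market (9) guarantees $1-\|e^{A\Delta}\|^2>0$ for every $\Delta>0$.*

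Some disturbances can be absorbed cheaply only by loading the lines slowly, long in advance. A dispatcher cannot see them in time. In the market, generators that foresee such a disturbance anticipate its prices and adjust their injections, which in turn moves earlier prices. The market thereby uses information that it never asks for.

## V. Numerical Illustration

Suppose that $n\ge2$ and $D=aM$. Let $\Omega_k^2$ be the positive eigenvalues of $M^{-1/2}LM^{-1/2}$, and assume $\Omega_k>a/2$. In modal coordinates, $A$ consists of the scalar $-a$ and the blocks $\left[\begin{smallmatrix}0&\Omega_k\\-\Omega_k&-a\end{smallmatrix}\right]$. The singular values of their exponentials give

$$\|e^{A\Delta}\|^2=e^{-a\Delta}\max_k\Big(b_k+\sqrt{1+b_k^2}\Big)^2,\qquad b_k:=\frac{a\,|\sin(w_k\Delta)|}{2w_k},$$

where $w_k:=\sqrt{\Omega_k^2-a^2/4}$.

Take $a=0.2\ \mathrm s^{-1}$ and all $\Omega_k\ge2$ rad/s. The maximum then lies in $[1,1.11]$, whatever the size of the network. Formula (8) yields the following ranges for $\gamma^\star(\Delta)$.

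| | $\Delta=0$ | $\Delta=5$ s | $\Delta=15$ s | $\Delta=30$ s |
|---|---|---|---|---|
| $\kappa=0$ | 0 | 0.591–0.633 | 0.944–0.951 | 0.9972–0.9976 |
| $\kappa=0.05$ | 0.358 | 0.737–0.764 | 0.964–0.969 | 0.9982–0.9985 |
| $\kappa=1$ | 0.828 | 0.929–0.937 | 0.990–0.992 | 0.9995–0.9996 |

For these parameters, a latency of half a minute removes almost all of the worst-case loss. With a weak curvature bound, a latency of a few seconds cannot do so under any pricing rule of Definition 1.

## VI. Conclusion

For price-taking generators on a linear grid, we have determined the best efficiency that nodal prices of a given latency can guarantee under arbitrary demand. On a swing network, this limit is set by the decay of swing energy and the curvature of costs, and a filter of measured frequencies attains it. With a common positive curvature-damping bound, the local frequency is an optimal instantaneous price signal, and further improvement in the worst case requires waiting. Market power, nonlinear power flows and the exact limit under instantaneous power balance remain open.

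## Appendix

We use three standard facts.

*Spectral factorization* [15]. A real rational matrix that is Hermitian, bounded and uniformly positive definite on the imaginary axis can be written as $O^*O$ and as $NN^*$. The factors and their inverses are stable.

*Nehari's theorem* [15], [16]. For a bounded real time-invariant operator $\Phi$, the minimum of $\|\Phi-Q\|$ over bounded causal time-invariant $Q$ is attained. It equals the supremum of $\langle\Phi f,g\rangle$ over unit signals $f$ supported in $[0,\infty)$ and $g$ supported in $(-\infty,0]$. If $\Phi^*$ is stable and strictly proper, the minimum is the square root of the largest eigenvalue of the product of the two Gramians of $\Phi^*$. In that case $Q$ can be chosen stable [17].

*Monotone inclusions* [18]. On a Hilbert space, the sum of a maximal monotone operator and an everywhere defined, Lipschitz, strongly monotone map takes the value zero at exactly one point.

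### A. Proof of Lemma 1

By (4),

$$\langle(K-G^*G)x,h\rangle\le\tfrac{\sigma^2}2\|Gx\|^2+\tfrac12\|h\|_+^2 .$$

Rearranging gives

$$\tfrac\gamma2\|Gx\|^2+\langle Kx,h\rangle\le\tfrac12\|G(x+h)\|^2+\tfrac12\|h\|_c^2 . \tag{12}$$

This holds along each sample path, and hence in expectation. The choice $h=-x$ shows that $\langle Kx,x\rangle\ge-\frac12\|x\|_c^2$.

Equilibria are the solutions of $0\in\partial J(q)+K(q-d)$, with $K$ compressed to $[0,T]$. Write the right-hand side as

$$\partial\big(J-\tfrac12\|\cdot\|_{c'}^2\big)(q)+\big[\operatorname{diag}(c')\,q+K(q-d)\big].$$

The first operator is maximal monotone. The second is Lipschitz and strongly monotone, with modulus at least $\frac12\min_jc_j'$. Hence there is exactly one equilibrium.

Let $q$ be this equilibrium and set $h:=q'-q$. Strong convexity and $\pi\in\partial J(q)$ give

$$J(q)\le J(q')-\langle\pi,h\rangle-\tfrac12\|h\|_c^2 . \tag{13}$$

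Adding (12) and (13), with $\pi=-Kx$, gives (5). ∎

### B. Proof of Theorem 1

*Achievability:* Write $\sigma:=\sigma(\Delta)$ and $W:=G^*G$. Let $Z$ be the delay by $\Delta$. For $\epsilon\in(0,1]$, factor

$$W+\epsilon I=O^*O,\qquad W+\operatorname{diag}(c)+\epsilon I=NN^*,$$

and set $\Phi:=N^{-1}WZO^{-1}$.

Let $f$ be supported in $[0,\infty)$ and $g$ in $(-\infty,0]$. Then $u:=ZO^{-1}f$ vanishes before $\Delta$, and $h:=(N^*)^{-1}g$ vanishes after $0$. Moreover, $\|Gu\|\le\|Ou\|=\|f\|$ and $\|h\|_+\le\|N^*h\|=\|g\|$. By (6),

$$\langle\Phi f,g\rangle=\langle Gu,Gh\rangle\le\sigma\|f\|\,\|g\| .$$

Nehari's theorem gives a causal $Q$ with $\|\Phi-Q\|\le\sigma$. Define $K_\epsilon:=Z^{-1}NQO$. Since $Z$ commutes with all time-invariant operators,

$$W-K_\epsilon=Z^{-1}N(\Phi-Q)O .$$

Thus, for all $x$ and $h$,

$$|\langle(W-K_\epsilon)x,h\rangle|\le\sigma\big(\|Gx\|^2+\epsilon\|x\|^2\big)^{1/2}\big(\|h\|_+^2+\epsilon\|h\|^2\big)^{1/2}.$$

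The operators $K_\epsilon$ are uniformly bounded. Along some sequence $\epsilon\downarrow0$, they converge in the weak operator topology to an operator $K$. This limit is time invariant and satisfies (4). Each $ZK_\epsilon$ is causal, so $ZK$ is causal too. The price $-Kx$ therefore has latency $\Delta$, and Lemma 1 shows that it guarantees $1-\sigma^2$.

*Impossibility:* Suppose that a market with latency $\Delta$ guarantees $\gamma>0$. Take bounded, compactly supported signals $h$ and $u$ as in (6). Shift both by a time $t_0$ so large that $h$ is supported in $[0,t_0]$. Then $u$ is supported in $[t_0+\Delta,T]$ for some $T$. For $\epsilon>0$, define

$$J_j(p):=\begin{cases}\frac12(c_j+\epsilon)\|p\|^2,&p=0\text{ on }(t_0,T],\\ \infty,&\text{otherwise.}\end{cases} \tag{14}$$

First let $d=0$. The optimal cost is zero, so an equilibrium, which exists by assumption, has zero cost and equals $q=0$. By (3), its price vanishes on $[0,t_0]$.

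Now let $d=-u$. At $q=0$, the data agree with those of the first instance up to time $t_0+\Delta$. The price again vanishes on $[0,t_0]$, so $q=0$ is again an equilibrium. Comparing it with $q'=h$ and letting $\epsilon\downarrow0$ gives

$$\gamma\|Gu\|^2\le\|G(u+h)\|^2+\|h\|_c^2 . \tag{15}$$

Replace $h$ by $sh$ with $s\in\mathbb R$. The resulting quadratic inequality holds for every $s$, so

$$\langle Gu,Gh\rangle^2\le(1-\gamma)\|Gu\|^2\|h\|_+^2 .$$

By density, $\sigma(\Delta)^2\le1-\gamma$.

A dispatcher with a positive guarantee must likewise choose $q=0$ when $d=0$. When $d=-u$, it therefore chooses $q=0$ on $[0,t_0]$, and (14) forces $q=0$ afterwards. Hence (15) holds for dispatchers as well. ∎

### C. Proofs of Theorem 2 and Corollary 1

In Appendices C–E, we multiply injections by $D^{-1/2}$ and prices by $D^{1/2}$. This preserves payments and gives $G(s)=E^T(sI-A)^{-1}E$. The term $\|h\|_c^2$ becomes $\langle h,\Lambda h\rangle$. The energy balance $\frac{d}{dt}\frac12|\xi|^2=y^Tx-|y|^2$ implies

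$$\langle x,Gx\rangle=\|Gx\|^2,\qquad\int_0^\infty|E^Te^{At}z|^2dt=\tfrac12|z|^2 . \tag{16}$$

**Step 1: the future.** The outputs $Gu$, with $u$ vanishing before $\Delta$, are dense in $L^2[\Delta,\infty)$. To see this, take any smooth $\omega$ with compact support in $(\Delta,\infty)$ and zero integral. By (1), it is produced by the compactly supported mismatch $M\dot\omega+D\omega+L\int\omega$. Such functions $\omega$ are dense.

Let $h$ vanish after time $0$, and let $z$ be the state that it produces at time $0$. Then $(Gh)(t)=E^Te^{At}z$ for $t\ge0$. By density and (16),

$$\sup_u\frac{\langle Gu,Gh\rangle^2}{\|Gu\|^2}=\int_\Delta^\infty|E^Te^{At}z|^2dt=\tfrac12|e^{A\Delta}z|^2 .$$

**Step 2: the past.** Again by (16),

$$\|h\|_+^2=\tfrac12|z|^2+\int_{-\infty}^0\big(|Gh|^2+h^T\Lambda h\big)\,dt .$$

Reverse time. Minimizing the integral for a given $z$ is then the linear-quadratic regulator problem for $(-A,-E)$ with output $E^T\xi$. For $\Lambda\succ0$, its value is $z^TPz$ with $P$ given by (7). For singular $\Lambda$, the values for $\Lambda+\epsilon I$ decrease to the infimum for $\Lambda$, because the infima over $h$ and $\epsilon$ commute. In both cases,

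$$\sigma(\Delta)^2=\sup_{z\ne0}\frac{|e^{A\Delta}z|^2}{z^T(I+2P)z}=\big\|e^{A\Delta}(I+2P)^{-1/2}\big\|^2 .$$

**Step 3: equal bounds.** Let $\Lambda=\kappa I$ with $\kappa>0$. The matrix $P=pI$ solves (7) when $p^2/\kappa-2p=1$. This gives $p=\kappa+\sqrt{\kappa^2+\kappa}$ and $1+2p=\beta^{-2}$. The case $\kappa=0$ follows by taking the limit. Theorem 1 now gives Theorem 2. ∎

For Corollary 1, the case $n=1$ is immediate. For $n\ge2$, the energy balance gives

$$1-\|e^{A\Delta}\|^2=\min_{|\xi(0)|=1}\ 2\int_0^\Delta|R^{1/2}\nu(t)|^2dt$$

along unforced solutions. Write $\xi(0)=(\phi,\Delta v)$. Uniformly for $s\in[0,1]$,

$$\nu(s\Delta)=\Delta(v-sS\phi)+O(\Delta^2)(|v|+|\phi|).$$

Twice the integral therefore equals

$$2\Delta^3\Big(\big|R^{1/2}(v-\tfrac12S\phi)\big|^2+\tfrac1{12}\big|R^{1/2}S\phi\big|^2\Big)\big(1+O(\Delta)\big).$$

The error is relative because the bracketed form is positive definite in $(\phi,v)$. The minimum of this form subject to $|\phi|^2+\Delta^2|v|^2=1$ is $\frac1{12}\lambda_{\min}(S^TRS)+O(\Delta^2)$. Finally, $S^TRS$ and $R^{1/2}SS^TR^{1/2}=D^{1/2}M^{-1}LM^{-1}D^{1/2}$ have the same positive eigenvalues. ∎

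### D. Proof of Theorem 3

The split of the price into a finite window and a rational filter is familiar from delay-type Nehari problems [19]. Put $Y:=(I+2P)^{-1}$ and $\Gamma:=e^{A\Delta}$.

**Step 1: a factorization.** There is a matrix $U$ such that

$$AY+YA^T=-2UU^T,\qquad(I-Y)E=2U\Lambda^{1/2}. \tag{17}$$

For $\Lambda\succ0$, take $U:=YPE\Lambda^{-1/2}$. The first identity follows from (7) and $A+A^T=-2EE^T$, and the second from $I-Y=2YP$. For singular $\Lambda$, the first identity bounds the matrices $U$ belonging to $\Lambda+\epsilon I$, and any limit point works.

Let $\mathcal R:=(sI-A)^{-1}$, so that $\mathcal R^*=(-sI-A^T)^{-1}$ on the imaginary axis. The two Lyapunov identities give

$$2\mathcal RUU^T\mathcal R^*=\mathcal RY+Y\mathcal R^*,\qquad2G^*G=G+G^*. \tag{18}$$

Define $N:=\Lambda^{1/2}+E^T\mathcal RU$. Expanding with (17) and (18) gives

$$NN^*=\Lambda+\tfrac12(G+G^*)=\Lambda+G^*G .$$

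Hence $\|N^*h\|=\|h\|_+$.

**Step 2: a rational Nehari problem.** Let $\Phi:=2U^T\mathcal R^*\Gamma^TE$. Its adjoint $(\sqrt2E^T)\,\mathcal R\,(\sqrt2\,\Gamma U)$ has observability Gramian $I$ and controllability Gramian $\Gamma Y\Gamma^T$. There is therefore a stable $Q$ with

$$\|\Phi-Q\|=\|\Gamma Y^{1/2}\|=\sigma(\Delta).$$

Define

$$K:=G^*G-e^{s\Delta}N(\Phi-Q)G .$$

Since $\|N^*h\|=\|h\|_+$, this operator satisfies (4).

**Step 3: latency.** By (17) and (18),

$$N\Phi=E^T\mathcal R^*\Gamma^TE+E^T\mathcal RY\Gamma^TE .$$

Also,

$$G^*-e^{s\Delta}E^T\mathcal R^*\Gamma^TE=\int_0^\Delta E^Te^{A^T\tau}E\,e^{s\tau}d\tau .$$

It follows that

$$K=\Big(\int_0^\Delta E^Te^{A^T\tau}E\,e^{s\tau}d\tau-e^{s\Delta}\Psi\Big)G,\qquad\Psi:=E^T\mathcal RY\Gamma^TE-NQ .$$

The matrix $\Psi$ is stable, and $\pi=-Kx$ is the price (9). ∎

For a single bus, $Y=\beta^2$, $U=\beta\sqrt a$ and $Q=\beta e^{-a\Delta}$. This gives $\Psi=-\beta\sqrt\kappa\,e^{-a\Delta}$, as in the example.

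### E. Proof of Theorem 4

The price (10) corresponds to $K=\frac{\gamma_0}2G$. Thus

$$\langle(G^*G-K)x,h\rangle=\big\langle Gx,\ Gh-\tfrac{\gamma_0}2h\big\rangle .$$

The constant $\gamma_0$ satisfies $\gamma_0^2/4=(1-\gamma_0)\kappa$. Using (16),

$$\big\|Gh-\tfrac{\gamma_0}2h\big\|^2=(1-\gamma_0)\|Gh\|^2+\tfrac{\gamma_0^2}4\|h\|^2\le(1-\gamma_0)\|h\|_+^2 .$$

The Cauchy–Schwarz inequality gives (4). If all $c_jD_j$ equal $\kappa$, then $\gamma^\star(0)=1-\beta^2=\gamma_0$ by (8). Optimality follows from Theorem 1. ∎

### F. Proofs of Propositions 1 and 2

*Proposition 1:* Componentwise, $\tau^\eta\eta(t)=\max_{0\le s\le t}\int_s^t(H^Tx-F)$, so $\eta$ is a Lipschitz function of $x$. Moreover, $\tau^\eta\dot\eta=H^Tx-F+\zeta$ almost everywhere, with $\zeta\ge0$ and $\zeta^T\eta=0$. For two inputs $x$ and $\tilde x$, this gives

$$\langle\eta-\tilde\eta,\ H^T(x-\tilde x)\rangle\ge\tfrac12\tau^\eta\,\mathbb E|\eta(T)-\tilde\eta(T)|^2\ge0 .$$

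The linear map $x\mapsto-\lambda\mathbf 1$ is also bounded and monotone. The existence and uniqueness argument of Appendix A therefore applies.

Let $x':=q'-d$ meet both constraints. Then

$$\begin{aligned}\langle\lambda\mathbf 1-H\eta,\ x-x'\rangle&\le\langle\lambda,\mathbf 1^Tx\rangle-\langle\eta,H^Tx-F\rangle\\&=-\tfrac12\mathbb E\big[\tau^\lambda\lambda(T)^2+\tau^\eta|\eta(T)|^2\big].\end{aligned}$$

Insert this into (13) and add (12). The same computation works without $\lambda$.

If $F>0$, the bounded signals $h$ and $u$ of Appendix B can be scaled down until the comparison schedule meets the line limits. Since (15) is homogeneous, the impossibility bound is unchanged. ∎

*Proposition 2:* Let $h:=q'-q$. In the first case, (13) holds with the additional term $-\langle r,h\rangle$ on its right-hand side, and

$$-\langle r,h\rangle\le\tfrac14\|h\|_c^2+\sum_j\|r_j\|^2/c_j .$$

The second case corresponds to $r_j=-\tau_j\dot q_j$. Since $h(0)=0$, we have $\langle\dot h_j,h_j\rangle\ge0$. Therefore

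$$\tau_j\langle\dot q_j,h_j\rangle\le\tau_j\langle\dot q_j',h_j\rangle\le\tfrac{c_j}4\|h_j\|^2+\tfrac{\tau_j^2}{c_j}\|\dot q_j'\|^2 .$$

In both cases, half of the curvature term in (13) remains. Adding (12) with $c/2$ in place of $c$ completes the proof. ∎

### G. Proof of Theorem 5

The statement about the market follows from Theorems 2 and 3. Suppose that a dispatcher with lookahead $\Delta$ guarantees $\gamma>0$.

Fix $\theta^\circ$ with $\phi^\circ:=S^TM^{1/2}\theta^\circ\ne0$. Fix also a smooth function $b$ with compact support in $(0,2)$ and $b(1)=1$. For large $t_1$, let $T:=2t_1$ and define

$$\theta'(t):=b(t/t_1)\,\theta^\circ,\qquad x':=M\ddot\theta'+D\dot\theta'+L\theta' .$$

Use the costs (14) with $t_1$ in place of $t_0$ and with $\epsilon=t_1^{-2}$. Let $d=0$ on $[0,t_1]$ and $d=-x'$ afterwards.

The schedule $q'$ that equals $x'$ on $[0,t_1]$ and zero afterwards has mismatch $x'$. This mismatch is bounded uniformly in $t_1$, and its frequency is $O(1/t_1)$. Hence $\mathcal C(q')=O(1/t_1)$. By the guarantee, the outputs $y$ of the dispatcher and $y'$ of the schedule $q'$ both tend to zero in norm as $t_1\to\infty$.

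As in Appendix B, comparison with zero demand forces the dispatcher to choose $q=0$ on $[0,t_1-\Delta]$. Consequently,

$$|\phi(t_1)|=\Big|S^TM^{1/2}\int_{t_1-\Delta}^{t_1}\omega\,dt\Big|\le k\sqrt\Delta\,\|y\|$$

for a constant $k$ that depends only on the network. After $t_1$, the two trajectories have the same mismatch, so their difference is unforced. By (16),

$$|\phi(t_1)-\phi^\circ|\le|\xi(t_1)-\xi'(t_1)|\le\sqrt2\,\|y-y'\| .$$

Letting $t_1\to\infty$ gives $\phi^\circ=0$, a contradiction. ∎
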